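# A cube-root law for stochastically constrained relaxations of Sparsest Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastically constrained solvers for semidefinite programs read only a random sample of the linear constraints. Their standard test case is the Arora–Rao–Vazirani relaxation of Sparsest Cut, which has $\Theta(n^3)$ triangle inequalities. We determine, up to logarithmic factors, what such a sample can certify. With $m$ uniformly random triangle inequalities, the integrality gap is $O(n\,m^{-1/3}\sqrt{\log n})$. Conversely, for every distribution over lists of $m$ valid linear inequalities, of any form and any support, some bounded-degree graph has gap $\Omega(n\,m^{-1/3}/\log^{14}n)$. Hence every graph-independent relaxation in the Gram matrix with polylogarithmic gap needs $n^3/\mathrm{polylog}\,n$ linear constraints. We also determine the gap under mean-square feasibility, for a fixed list of triangle inequalities, and for a list adapted to the graph.

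## 1 Introduction

Let $G$ be a connected graph on $n$ vertices with Laplacian $\mathcal L_G$, and let $S$ be a list of linear inequalities that hold for all cuts. This paper concerns the relaxation

$$
\mathrm{val}(G,S):=\min\Big\{\tfrac2n\langle \mathcal L_G,X\rangle:\ X\succeq0,\ X\mathbf 1=0,\ \operatorname{tr}X=\tfrac n2,\ X\text{ satisfies }S\Big\}. \tag{1}
$$

Its value is a lower bound on the sparsity of every cut of $G$. For empty $S$ it is the spectral bound, which can be off by a factor of order $n$. When $S$ contains all triangle inequalities, the factor is $O(\sqrt{\log n})$ (Arora, Rao & Vazirani, 2009).

The cubic number of constraints makes the full program expensive. Vladarean, Alacaoglu, Hsieh & Cevher (2020) proposed to treat such constraints as random and to sample them inside a conditional gradient method. Their guarantees control the objective and the mean-square violation, with constants that depend on an unknown dual solution. They leave open how many constraints must be drawn before the result says something about cuts. This leads to the following question:

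> *How many random constraints are needed to certify the sparsest cut within a factor $\alpha$, and can better constraints reduce this number?*

We show that the number is $(n/\alpha)^3$ up to logarithmic factors. Uniformly random triangle inequalities achieve it. No graph-independent choice of valid linear constraints does better, including dense and aggregated ones. The table summarizes the results.

| Constraints enforced | Worst-case gap, up to logarithms | Theorem |
|---|---|---|
| $m$ uniformly random triangle inequalities | $n/m^{1/3}$ | 4.1, 4.4(a) |
| Best graph-independent distribution on $m$ valid inequalities | $n/m^{1/3}$ | 4.1, 4.2 |
| All triangle inequalities, to root-mean-square error $\epsilon$ | $1+n\epsilon^{2/3}$ | 4.3 |
| Best single list of $m$ triangle inequalities for all graphs | $\min\{n,\sqrt{n^3/m}\}$ | 4.4(b) |
| Best $m$ triangle inequalities for the given graph | $1+n/m$ | 4.4(c) |

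## 2 Related Work

**Solvers for Almost Sure Constraints.** Fercoq et al. (2019) handle sampled constraints with proximal steps. Vladarean et al. (2020) remove the projections and use $O(\epsilon^{-4})$ samples. Akhtar & Rajawat (2021) reach this bound with a fixed batch size, and Dresdner et al. (2022) obtain $O(\epsilon^{-2})$ iterations for finitely many constraints. All three projection-free papers run experiments on the Sparsest Cut relaxation. Giang-Tran & Shafiee (2026) give $O(\epsilon^{-2})$ projection-free methods for stochastic saddle-point problems. Our lower bounds concern the sample itself, so they apply whichever solver processes it.

**Subsampled Relaxations.** The scenario approach (Calafiore & Campi, 2005) bounds the fraction of constraints that a sampled solution violates. It does not bound the loss in value. Barak et al. (2011) study relaxations restricted to a random set of variables. Shihab et al. (2026) count the triangle inequalities that define a vertex of the correlation clustering LP. We know of no earlier trade-off between the gap of (1) and the number of constraints.

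**Sparsest Cut and the Size of Relaxations.** Our upper bounds use the expander flows of Arora, Rao & Vazirani (2009). Their factor $\sqrt{\log n}$ is nearly tight for the full relaxation, according to a recent preprint (OpenAI, 2026). Fast algorithms such as that of Sherman (2009) generate constraints from the graph and so lie outside our graph-independent model. Our main lower bound plants an instance at random and splits each constraint into a part on few variables and a negligible remainder. That outline comes from the LP lower bounds of Chan et al. (2016).

## 3 Preliminaries

**Notation.** Let $V=[n]$, $n\ge3$, $\ell=\log n$ and $1\le m\le n^3$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $C$ denotes an absolute constant. We view $X$ as the Gram matrix of vectors $x=(x_a)_{a\in V}$ with mean $\bar x$, and write

$$
D_{ab}=\|x_a-x_b\|^2,\qquad \mathrm{cost}(x)=\sum_{ab\in E}D_{ab},\qquad \mathrm{var}(x)=\sum_a\|x_a-\bar x\|^2=\frac1n\sum_{a<b}D_{ab}.
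$$

A path $P$ is a sequence of distinct vertices. We write $D_P$ for the squared distance between its ends, and $\mathrm{len}_P$ for the sum of $D_{ab}$ over its consecutive pairs.

**Valid Constraints.** A *valid constraint* is an inequality $f(x)=\sum_{a<b}q_{ab}D_{ab}\ge0$ that holds for all $x\in\{0,1\}^V$. We set $q_{ba}=q_{ab}$. By the two normalizations in (1), every linear inequality in $X$ that holds at all cut solutions can be put in this form. Thus $\mathrm{val}(G,S)$ is the least value of $\mathrm{cost}/\mathrm{var}$ over nonconstant $x$ satisfying $S$.

The triangle inequality of $(a,b,c)\in V^3$ is $D_{ac}\le D_{ab}+D_{bc}$, or equivalently $\langle x_b-x_a,x_c-x_b\rangle\le0$.

**Optimality Measures.** Let $e(U)$ be the number of edges leaving $U$. Define

$$
\phi(G)=\min_{\emptyset\ne U\subsetneq V}\frac{n\,e(U)}{|U|\,|V\setminus U|},\qquad h(G)=\min_{0<|U|\le n/2}\frac{e(U)}{|U|},\qquad \mathrm{gap}(G,S)=\frac{\phi(G)}{\mathrm{val}(G,S)}\ge1 .
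$$

Then $h\le\phi\le2h$. For uniform triples, the feasibility measure of Vladarean et al. (2020) is

$$
\mathrm{viol}(x)=\Big(n^{-3}\sum_{a,b,c}\langle x_b-x_a,x_c-x_b\rangle_+^2\Big)^{1/2}.
$$

We write $\mathrm{gap}_\epsilon(G)$ for the gap of (1) with $S$ replaced by $\mathrm{viol}(x)\le\epsilon$, under the normalization $\mathrm{var}(x)=n/2$.

**Expander Flows.** Arora, Rao & Vazirani (2009) prove the following, for an absolute constant $\beta\in(0,1]$. Every graph has path weights $w_P\ge0$, with total weight at most $1$ through each edge, and a number $\delta\gtrsim h(G)/\sqrt\ell$ with two properties. The weighted graph $H$ that joins the ends of each $P$ with weight $w_P$ has degrees at most $\delta$. Moreover, $H(U,V\setminus U)\ge\beta\delta|U|$ whenever $|U|\le n/2$.

By flow decomposition, $n^4$ paths suffice. Cheeger's inequality for $H$ and the capacity bound give, for every $x$,

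$$
\sum_Pw_PD_P\ge\tfrac12\beta^2\delta\,\mathrm{var}(x),\qquad \sum_Pw_P\,\mathrm{len}_P\le\mathrm{cost}(x),\qquad\sum_Pw_P\le\tfrac12\delta n. \tag{2}
$$

Since $D_P\le n\,\mathrm{len}_P$, every gap is $O(n\sqrt\ell)$.

## 4 Relaxations & Guarantees

### 4.1 Challenges and High-Level Ideas

The full relaxation gives $D_P\le\mathrm{len}_P$ by chaining triangle inequalities. A sparse sample may contain no two triples that share a pair, so exact chaining fails. We instead cut $P$ into blocks of $s$ vertices, where a typical triple of blocks contains a sampled constraint. The sampled constraints then telescope in expectation. The error is controlled by the norm of one random matrix that does not depend on $x$.

For the lower bound we subdivide an expander on $M$ vertices and place the vertices of $G$ on it at random. The vectors move along a circular arc inside one window on each subdivided edge, which is much cheaper than a cut. The main step shows that *any* valid constraint detects this with probability $\tilde O(M^{-2})$.

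A union bound would now handle only about $M^2$ constraints. To reach $M^3$, we let nearly $M$ constraints detect the solution and repair them by moving the windows. All estimates must therefore hold uniformly over the choice of windows. The proofs are in the appendix.

### 4.2 Uniformly Sampled Triangle Inequalities

A *Poisson sample of rate $p$* contains each triple of $V^3$ an independent $\mathrm{Poisson}(p)$ number of times.

**Lemma 4.1 (Path inequality).** Let $P$ be a path on $t$ vertices and let $s\ge1$ be an integer.

1. Every $x$ satisfies $D_P\le Cs\,\mathrm{len}_P+C(n/s)^{3/2}\,\mathrm{viol}(x)$.
2. Suppose $ps^3\ge1$. With probability at least $1-\exp(-ps^2\max\{s,t\}/4)$, every $x$ that satisfies a Poisson sample of rate $p$ has $D_P\le Cs\,\mathrm{len}_P$.

**Theorem 4.1.** Let $S$ consist of $m$ independent uniform triangle inequalities. For every $G$, with probability at least $0.9$,

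$$
\mathrm{gap}(G,S)\lesssim\frac{n}{m^{1/3}}\sqrt{\log n}.
$$

### 4.3 Arbitrary Valid Constraints

**Theorem 4.2.** For every distribution over lists $S$ of at most $m$ valid constraints, there is a graph $G$ of maximum degree at most $4$ such that, with probability at least $0.9$,

$$
\mathrm{gap}(G,S)\gtrsim\frac{n}{m^{1/3}\log^{14}n}.
$$

The constraints may be dependent, and the list may be deterministic. Solving both bounds for $m$ answers the question of Section 1.

**Corollary 4.1.** Let $C\sqrt{\log n}\le\alpha\le n$. Then $O((n/\alpha)^3\log^{3/2}n)$ uniform triangle inequalities give gap at most $\alpha$ on each graph with probability at least $0.9$. Every graph-independent distribution over lists of valid constraints with this property needs $\Omega((n/\alpha)^3/\log^{42}n)$ constraints.

### 4.4 Other Ways of Relaxing the Triangle Inequalities

**Theorem 4.3.** For $0\le\epsilon\le1$,

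$$
1+n\epsilon^{2/3}\ \lesssim\ \max_G\mathrm{gap}_\epsilon(G)\ \lesssim\ (1+n\epsilon^{2/3})\sqrt{\log n}.
$$

**Theorem 4.4.** Consider lists of at most $m$ triangle inequalities.

- **(a)** For every distribution over lists, some graph of maximum degree at most $3$ has gap $\gtrsim n/m^{1/3}$ with probability at least $0.9$.
- **(b)** Every list has gap $\gtrsim\min\{n,\sqrt{n^3/m}\}$ on some graph. Some list has gap $\lesssim\min\{n,\sqrt{n^3/m}\}\log n$ on all graphs.
- **(c)** On the path graph, every list has gap $\gtrsim 1+n/m$. Every graph has a list with gap $\lesssim(1+n\log^3n/m)\sqrt{\log n}$, and a list of size $O(n\log^2n)$ with gap $O(\sqrt{\log n})$.

### 4.5 Discussion

**Consequences for Stochastic Solvers.** A dual certificate built from the constraints a solver has drawn is worth at most $\mathrm{val}(G,S)$. Variance reduction, reweighting and reuse of samples therefore cannot avoid Corollary 4.1. For uniform triples, any constant fraction preserves the $O(\sqrt{\log n})$ guarantee, and a fraction $o(\log^{-3/2}n)$ does not.

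**The Required Accuracy.** By Theorem 4.3, mean-square feasibility ensures a polylogarithmic gap on all graphs only when $\epsilon\le n^{-3/2}\,\mathrm{polylog}\,n$. Rates stated in terms of $\epsilon$ should be read at this accuracy.

**The Role of the Graph.** By Theorem 4.4(c), nearly linearly many constraints always suffice. The cubic cost comes from choosing them without looking at $G$.

**Limitations.** The logarithmic factors are not optimized. Theorem 4.2 does not cover auxiliary variables, further semidefinite constraints, or constraints selected using the graph or the iterates.

# Appendix

## A Omitted proofs

### A.1 Preliminaries

We use four known results. In the first two, the $Y_i$ are independent random vectors with mean zero.

- **(T1)** (Pinelis, 1994.) In Euclidean space, if $\|Y_i\|\le b_i$, then $\Pr[\|\sum Y_i\|\ge z]\le2\exp(-z^2/(2\sum b_i^2))$.
- **(T2)** (Ledoux & Talagrand, 1991, Theorem 6.20.) In any normed space, for $r\ge2$,
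$$\textstyle(\mathbb E\|\sum Y_i\|^r)^{1/r}\lesssim r\big(\mathbb E\|\sum Y_i\|+(\sum_i\mathbb E\|Y_i\|^r)^{1/r}\big).$$
- **(T3)** (Hypercontractivity; O'Donnell, 2014, Chapter 9.) A polynomial of degree two on the uniform Boolean cube satisfies $\|f\|_{L^2}\le9\|f\|_{L^1}$.
- **(T4)** (de Carli Silva et al., 2011, Theorem 3.) For positive semidefinite $k\times k$ matrices $A_i$ and $\varepsilon\in(0,1)$, there are $y_i\ge0$, with $O(k/\varepsilon^2)$ of them nonzero, such that $\sum A_i\preceq\sum y_iA_i\preceq(1+\varepsilon)\sum A_i$.

### A.2 Analysis of uniform sampling

**Proof of Lemma 4.1.** If $t<3s$, Cauchy–Schwarz gives $D_P\le3s\,\mathrm{len}_P$. Otherwise let $N=\lfloor t/s\rfloor$, and split the first $Ns$ vertices of $P$ into consecutive blocks $B_1,\dots,B_N$ of size $s$. Let $y_i$ be the mean of $x$ on $B_i$, and let $\Delta=\max_{i,k}\|y_i-y_k\|$.

Define $r_i^2$ as $3s$ times the $\mathrm{len}$ of the subpath formed by $B_i$ and its neighboring blocks. The vectors on this subpath have diameter at most $r_i$. Also $\sum r_i^2\le R^2:=9s\,\mathrm{len}_P$, and $\sqrt{D_P}\le\Delta+2R$. It therefore suffices to bound $\Delta$.

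*Step 1: telescoping.* For $j<k$,

$$
\|y_k-y_j\|^2=\sum_{i=j}^{k-1}\|y_{i+1}-y_i\|^2+2\sum_{i=j}^{k-2}\langle y_{i+1}-y_i,\,y_k-y_{i+1}\rangle .
$$

Hence $\frac1N\sum_{k>j}\|y_k-y_j\|^2\le R^2+2T_j$, where

$$
T_j=\frac1N\sum_{i\ge j}\ \sum_{k\ge i+2}\langle y_{i+1}-y_i,\,y_k-y_{i+1}\rangle .
$$

Let $T$ be the largest $T_j$ over all $j$ and both orientations of the block sequence. Then

$$
\Delta^2\le4\max_j\frac1N\sum_k\|y_k-y_j\|^2\le8R^2+16T. \tag{3}
$$

For $k\ge i+2$, call $B_i\times B_{i+1}\times B_k$ a *cell*. The cells are disjoint. A triple $(a,b,c)$ in this cell satisfies

$$
\langle x_b-x_a,\,y_k-y_{i+1}\rangle\le\langle x_b-x_a,\,x_c-x_b\rangle+r_i(r_i+r_k). \tag{4}
$$

Moreover, $\frac1N\sum_{i,k}r_i(r_i+r_k)\le2R^2$.

*Step 2: part 1.* Average (4) over each cell and sum. The cells contain at most $N^2s^3$ triples, so Cauchy–Schwarz gives

$$
T\le2R^2+\frac{(N^2s^3)^{1/2}}{Ns^3}\,n^{3/2}\,\mathrm{viol}(x)=2R^2+(n/s)^{3/2}\,\mathrm{viol}(x).
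$$

Now apply (3).

*Step 3: part 2.* Let $\lambda=\lfloor ps^3\rfloor$. The sample contains $\lambda$ independent Poisson samples of rate $s^{-3}$, which we call layers. A layer meets a given cell with probability $1-1/e$. If layer $l$ meets cell $(i,k)$, choose one of its triples $(a,b,c)$ in that cell uniformly and put $g_{ikl}=(x_b-x_a)/(1-1/e)$. Otherwise put $g_{ikl}=0$. For fixed $x$, the mean of $g_{ikl}$ is $y_{i+1}-y_i$.

Let $A_i$ be the matrix whose columns are the increments of $x$ along $B_i\cup B_{i+1}$, multiplied by $\sqrt{3s}$. Then $\|A_i\|_F\le r_i$. Expanding in these increments gives

$$
g_{ikl}-(y_{i+1}-y_i)=A_iu_{ikl}.
$$

The coefficient vectors $u_{ikl}$ do not depend on $x$. They are independent, have mean zero, and have norm at most $2$. Let $u_{ik}$ be their average over $l$, and set $u_{ik}=0$ for $k<i+2$.

Fix a unit vector $z\in\mathbb R^N$. Integrating (T1) gives $\mathbb E\exp(\lambda\|\sum_kz_ku_{ik}\|^2/16)\le3$. These variables are independent across $i$. Hence $\sum_i\|\sum_kz_ku_{ik}\|^2\le80N$, except with probability $3^Ne^{-5\lambda N}$. A $\frac12$-net of the sphere with at most $5^N$ points now gives

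$$
\sum_i\Big\|\sum_kz_ku_{ik}\Big\|^2\le320N\|z\|^2\qquad\text{for all }z\in\mathbb R^N. \tag{5}
$$

For both orientations together, the failure probability is at most $2\cdot15^Ne^{-5\lambda N}\le e^{-\lambda N}\le e^{-ps^2t/4}$.

Assume (5), let $x$ satisfy the sample, and translate so that $y_1=0$. Apply (5) to each coordinate of $(y_k)_k$, and then to $z=\mathbf 1$. Cauchy–Schwarz gives

$$
\Big|\sum_{i\ge j}\sum_k\langle A_iu_{ik},y_k\rangle\Big|\le R\Big(\sum_i\Big\|\sum_ky_ku_{ik}^{\top}\Big\|_F^2\Big)^{1/2}\le18NR\Delta,
$$

$$
\Big|\sum_{i\ge j}\Big\langle A_i\sum_ku_{ik},\,y_{i+1}\Big\rangle\Big|\le\Delta\sum_ir_i\Big\|\sum_ku_{ik}\Big\|\le18NR\Delta .
$$

By (4), $\langle g_{ikl},y_k-y_{i+1}\rangle\le2r_i(r_i+r_k)$. Therefore $T\le4R^2+36R\Delta$, and (3) yields $\Delta\lesssim R$. ∎

**Proof of Theorem 4.1.** For $m\le60$, use the general bound $O(n\sqrt\ell)$. Otherwise, except with probability $e^{-m/6}$, we can couple $S$ so that it contains two independent Poisson samples of rate $p=m/(4n^3)$. Fix an expander flow of $G$.

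*Step 1: most vertices.* Choose $s\asymp p^{-1/3}$ with $e^{-ps^3/4}\le\beta/400$. Discard the flow paths for which the conclusion of Lemma 4.1(2) fails for the first sample. By Markov's inequality, with probability at least $0.96$ the discarded weight is at most $\beta\delta n/32$. Let $H'$ be what remains of $H$.

We prune $H'$ in the standard way. Let $U$ be a largest set, possibly empty, with $|U|\le n/2$ and $H'(U,V\setminus U)\le\beta\delta|U|/2$. Comparison with $H$ gives $|U|\le n/16$. Put $W=V\setminus U$, and let $A\subset W$ with $0<|A|\le|W|/2$.

- If $|U\cup A|\le n/2$, maximality of $U$ gives $H'(A,W\setminus A)\ge\beta\delta|A|/2$.
- Otherwise $15n/32\le|W\setminus A|<n/2$. Subtracting the discarded weight and the weight leaving $U$ gives $H'(A,W\setminus A)\ge13\beta\delta n/32\ge\beta\delta|A|/2$.

Let $\bar x_W$ be the mean over $W$. For every feasible $x$, Cheeger's inequality on $W$ gives

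$$
\sum_{a\in W}\|x_a-\bar x_W\|^2\lesssim\frac1\delta\sum_{P\text{ kept}}w_PD_P\lesssim\frac{s\sqrt\ell}{h}\,\mathrm{cost}(x).
$$

*Step 2: the remaining vertices.* Give each edge capacity $1/h$. There is a flow in which every vertex of $U$ sends one unit and every vertex of $W$ receives at most one. Indeed, a cut with source side $A\subseteq V$ has capacity $|U\setminus A|+|A\cap W|+e(A)/h$. This is at least $|U|$, because $e(A)/h\ge|A|$ when $|A|\le n/2$, and $|A\cap W|\ge|U|$ otherwise.

Decompose this flow into at most $n^2$ paths. They do not depend on the second sample. With probability at least $0.99$, all of them satisfy Lemma 4.1(2) for that sample, with block size $s'\asymp(\ell/p)^{1/3}$. Then

$$
\sum_{a\in U}\|x_a-\bar x_W\|^2\le\frac{Cs'}{h}\,\mathrm{cost}(x)+2\sum_{a\in W}\|x_a-\bar x_W\|^2 .
$$

Since $s'\lesssim s\sqrt\ell$, we obtain $\mathrm{var}(x)\lesssim p^{-1/3}\sqrt\ell\,\mathrm{cost}(x)/h$. ∎

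### A.3 The hard instances

Let $M$ be even and larger than a suitable absolute constant $M_0$. Take a cubic graph on $M$ *branch points* with edge expansion $\gtrsim1$. Subdivide each edge $e$ by $L_e\in\{L,L+1\}$ interior points, and call the result $\Gamma$. The *star* of a branch point consists of that point and the interiors of its three edges. Two points are *close* if they lie in a common star.

A *window choice* $\omega$ selects on each edge $e=uv$ a run of $\nu_e\ge0$ consecutive interior points. An empty run sits between two neighboring points. Set $\theta=0$ before the run, $\theta=\pi/2$ after it, and $\theta=j\pi/(2\nu_e+2)$ at its $j$-th point. With orthonormal vectors $\mathbf e_u$ and $\mathbf e_{uv}$, map the points of this edge, including its ends, to

$$
\psi_\omega=\cos^2\theta\;\mathbf e_u+\sin^2\theta\;\mathbf e_v+\sqrt2\sin\theta\cos\theta\;\mathbf e_{uv}.
$$

These are nonnegative unit vectors. Points outside the windows map to basis vectors, and points that are not close map to orthogonal vectors. On a single edge, the squared distance is $2\sin^2(\theta-\theta')$.

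Give each $a\in V$ a position $\xi_a\in\Gamma$. Assume that every point is occupied and that every star holds $O(n/M)$ vertices. To form $G$, join the vertices at each point into a path, and join the first vertices of adjacent points. The degrees are at most $4$, and at most $3$ if the positions are distinct. Put $x^\omega_a=\psi_\omega(\xi_a)$.

**Lemma A.1.** If $x^\omega$ satisfies $S$ and $\sum_e1/(\nu_e+1)\lesssim M/L$, then $\mathrm{gap}(G,S)\gtrsim L$.

**Proof.** Edge $e$ contributes at most $5/(\nu_e+1)$ to the cost, so $\mathrm{cost}\lesssim M/L$. Each vector is orthogonal to all but $O(n/M)$ of the others, so $\mathrm{var}\gtrsim n$. It remains to show that $h(G)\gtrsim M/n$.

Cover $G$ by edge-disjoint connected pieces of size $O(n/M)$, one for each edge $uv$, such that this piece contains the first vertices at $u$ and $v$. Given $U\subset V$, let $U_0$ be the set of branch points whose first vertex lies in $U$. After complementing if necessary, $|U_0|\le M/2$. At most $e(U)$ pieces are split by $U$, so expansion gives $|U_0|\lesssim e(U)$. A piece that meets $U$ is either split or incident to $U_0$. Hence $|U|\lesssim e(U)\,n/M$. ∎

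### A.4 Analysis of arbitrary valid constraints

**Setup.** Let $M$ be the least even integer with $M\ge m^{1/3}\ell^{13}$. Since gaps are at least $1$, we may assume that $n$ and $n/(M\ell)$ exceed any fixed constant. Take all $L_e$ equal to a power of two $L$ with $10\ell\le n/|\Gamma|\le20\ell$. Draw the positions $\xi_a$ independently and uniformly from $\Gamma$. With probability $1-o(1)$, every point holds between $1$ and $100\ell$ vertices, so Section A.3 applies. A star has probability at most $2/M$, and the set of points close to a given point has probability at most $4/M$.

The *default* window of an edge is its whole interior. Put $\rho=\ell^{-14}$. Call $\omega$ *admissible* if every window is a dyadic run or is empty, and at most $\rho M$ windows differ from the default. All suprema below are over admissible $\omega$. A constraint $f$ is *dangerous* if $f(x^\omega)<0$ for some admissible $\omega$. This event depends only on the positions.

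Call $\sum_{a<b}q_{ab}$ the *weight* of $f$. Let $f^{a\to b}$ be the valid constraint obtained by substituting $x_b$ for $x_a$. It does not involve $x_a$, and

$$
f(x)=f^{a\to b}(x)+q_{ab}D_{ab}+\sum_{c\ne a,b}q_{ac}(D_{ac}-D_{bc}). \tag{6}
$$

**Lemma A.2 (Structure of valid constraints).** A nonzero valid constraint has positive weight. If the weight is $1$, then:

1. $\|q\|_2\le9$. The row sums $d_a=\sum_bq_{ab}$ are nonnegative and add up to $2$.
2. $f^{a\to b}$ has weight $\eta=1-q_{ab}\ge0$. If $\eta<1/2$, then $(q_{ac})_{c\ne a,b}=y+z$ with $\|y\|_1\le9$, $\|z\|_2\le9\sqrt\eta$ and $|\sum_cz_c|\le11$.

**Proof.** On a cut with signs $\sigma$ we have $D_{ab}=(1-\sigma_a\sigma_b)/2$. For uniform $\sigma$, the nonnegative function $f$ has mean equal to half its weight, and variance $\|q\|_2^2/4$. By (T3), $\|q\|_2$ is at most $9$ times the weight. The row sum $d_a$ is the value of $f$ on the cut $\{a\}$. This proves everything but the decomposition.

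Let $t_c\in[-1,1]$ for $c\ne a,b$, with $\eta\|t\|_2^2\le1$. Take $\sigma_a=-1$, $\sigma_b=1$, and independent $\sigma_c$ with means $t_c$. The coefficients of $f^{a\to b}$ have norm at most $9\eta$, so

$$
\mathbb Ef^{a\to b}\le\tfrac\eta2+\tfrac{9\eta}2\big(\|t\|_2+\|t\|_2^2\big)\le8 .
$$

Here $D_{ac}-D_{bc}=\sigma_c$, so (6) and validity give $-\sum_cq_{ac}t_c\le9$. The set of allowed $t$ is the intersection of a cube and a ball. Its polar is the convex hull of the unit $\ell_1$ ball and the Euclidean ball of radius $\sqrt\eta$. This yields $y$ and $z$. Finally, $|\sum_c z_c|\le|d_a-q_{ab}|+9\le11$. ∎

The next lemma is a crude form of the U-statistic inequalities of Giné, Latała & Zinn (2000).

**Lemma A.3.** Let $k_{ab}=k_{ba}$ be symmetric functions of two positions, with values in a normed space and mean zero in each argument. Suppose that for every set $\mathcal P$ of pairs, vertex $a$, position $\xi$ and set $B\subseteq V\setminus\{a\}$,

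$$
\mathbb E\Big\|\sum_{ab\in\mathcal P}k_{ab}(\xi_a,\xi_b)\Big\|\le\vartheta,\qquad\mathbb E\Big\|\sum_{b\in B}k_{ab}(\xi,\xi_b)\Big\|\le\vartheta,\qquad\|k_{ab}\|\le\vartheta\ \text{ pointwise}.
$$

Then $\|\sum_{a<b}k_{ab}(\xi_a,\xi_b)\|\lesssim\vartheta\ell^3$ with probability at least $1-n^{-10}$.

**Proof.** Let $r=10\ell$, so that $n^{1/r}\le2$. Group the pairs by the first binary digit in which they differ. There are $O(\ell)$ groups, and each runs between two disjoint sets $A$ and $B$. Write the sum over one group as $Y=\sum_{a\in A}Y_a$. Apply (T2) conditionally on the positions in $B$, and then integrate:

$$
\|Y\|_{L^r}\lesssim r\Big(\big\|\,\mathbb E_A\|Y\|\,\big\|_{L^r}+\max_a\|Y_a\|_{L^r}\Big).
$$

Applying (T2) conditionally on $\xi_a$ gives $\|Y_a\|_{L^r}\lesssim r\vartheta$. Next, $\mathbb E_A\|Y\|$ is the norm, in $L^1$ of the positions in $A$, of a sum of independent centered terms indexed by $b\in B$. Each term has norm at most $\vartheta$, and the sum has expected norm at most $\vartheta$. By (T2) again, its $L^r$ norm is $O(r\vartheta)$. Sum over the groups and apply Markov's inequality to the $r$-th power. ∎

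Normalize every nonzero constraint to weight $1$. Call a pair *heavy* if $|q_{ab}|>\ell^{-4}$, and *light* otherwise. There are at most $81\ell^8$ heavy pairs, and their absolute coefficients sum to at most $81\ell^4$.

**Lemma A.4 (Light pairs are negligible).** With probability at least $1-n^{-10}$, every admissible $\omega$ satisfies

$$
f(x^\omega)\ge\frac32-2\sum_{ab\text{ heavy}}q_{ab}\langle x^\omega_a,x^\omega_b\rangle. \tag{7}
$$

**Proof.** Let $\bar\psi_\omega=\psi_\omega-\mathbb E\psi_\omega$ and $\kappa_\omega(\xi,\xi')=\langle\bar\psi_\omega(\xi),\bar\psi_\omega(\xi')\rangle$. Each coordinate $j$ of $\psi_\omega$ is supported in a star $\Sigma_j$ that does not depend on $\omega$. Each star serves at most four coordinates. The coordinates of $\mathbb E\psi_\omega$ are at most $2/M$, and $\|\psi_\omega\|_1\le2$. Hence $\kappa_\omega(\xi,\xi')=\langle\psi_\omega(\xi),\psi_\omega(\xi')\rangle+O(1/M)$. We have

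$$
f(x^\omega)=\sum_ad_a\kappa_\omega(\xi_a,\xi_a)-2\sum_{a<b}q_{ab}\kappa_\omega(\xi_a,\xi_b).
$$

The first sum is $2-O(1/M)$. The heavy pairs give the last term of (7), up to $O(\ell^4/M)$. It remains to show that the light pairs contribute $o(1)$ uniformly in $\omega$.

*Step 1: single coordinates.* Let $\mathcal I_j$ consist of the dyadic runs of $\Sigma_j$ and its branch point. Then $\sum_{I\in\mathcal I_j}\Pr(I)\lesssim\ell/M$. Put $\chi_I=\mathbf 1_I-\Pr(I)$. On each edge, coordinate $j$ is unimodal with values in $[0,1]$. Each of its superlevel sets is therefore a disjoint union of $O(\ell)$ members of $\mathcal I_j$. Integrating over the levels gives $(\bar\psi_\omega)_j=\sum_{I\in\mathcal I_j}c_I\chi_I$ with $\sum|c_I|\lesssim\ell$.

For a vector $z$ and a set $\mathcal P$ of light pairs, it follows that

$$
Z_j(z):=\sup_\omega\Big|\sum_cz_c\,\bar\psi_\omega(\xi_c)_j\Big|\lesssim\ell\max_{I\in\mathcal I_j}\Big|\sum_cz_c\chi_I(\xi_c)\Big|,
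$$

$$
Q_j:=\sup_\omega\Big|\sum_{ab\in\mathcal P}q_{ab}\,\bar\psi_\omega(\xi_a)_j\,\bar\psi_\omega(\xi_b)_j\Big|\lesssim\ell^2\max_{I,J\in\mathcal I_j}\Big|\sum_{ab\in\mathcal P,\ a<b}q_{ab}\chi_I(\xi_a)\chi_J(\xi_b)\Big| .
$$

Bound each squared maximum by the sum of squares. The terms of each inner sum are uncorrelated, so

$$
\mathbb EZ_j(z)^2\lesssim\ell^3\|z\|_2^2/M,\qquad\mathbb EQ_j^2\lesssim\ell^6/M^2. \tag{8}
$$

*Step 2: concentration.* Apply Lemma A.3 with the supremum norm, taking $k_{ab}=(q_{ab}\kappa_\omega)_\omega$ for light pairs and $k_{ab}=0$ for heavy pairs. We check its three conditions.

- For the default windows, the sum over $\mathcal P$ has second moment $O(1/M)$. An admissible $\omega$ alters at most $3\rho M$ coordinates, which changes the sum by at most $2\sqrt{3\rho M}\,(\sum_jQ_j^2)^{1/2}$. By (8), the first quantity is $O(M^{-1/2}+\sqrt\rho\,\ell^3)$.
- We have $|\bar\psi_\omega(\xi)_j|\le\mathbf 1[\xi\in\Sigma_j]+2/M$. These bounds do not depend on $\omega$ and sum to $O(1)$ over $j$. By (8), the second quantity is $O(\ell^{3/2}M^{-1/2})$.
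- The third quantity is $O(\ell^{-4})$.

Thus $\vartheta\lesssim\ell^{-4}$, and the light pairs contribute $O(1/\ell)$. ∎

**Lemma A.5 (Detection is rare).** A valid constraint is dangerous with probability $O(\ell^{16}/M^2)$.

**Proof.** Two given distinct pairs are both close with probability at most $16/M^2$. So, up to the stated probability, (7) holds and at most one heavy pair is close. In that case $f$ can be dangerous only if some close pair has $q_{ab}>1/2$. There are $O(1)$ pairs with $q_{ab}>1/2$. Fix one, and take $\eta,y,z$ from Lemma A.2. We bound the probability that this pair is close and $f$ is dangerous.

*Step 1: the merged constraint.* Except with probability $O(\ell^8/M)$,

$$
f^{a\to b}(x^\omega)\ge\eta\qquad\text{for all admissible }\omega. \tag{9}
$$

For $\eta=0$ this is trivial. Otherwise it holds as soon as $f^{a\to b}/\eta$ satisfies (7) and has no close heavy pair. The event (9) does not involve $\xi_a$. So the probability that it fails while $\xi_a,\xi_b$ are close is $O(\ell^8/M^2)$.

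*Step 2: the linear term.* Condition on close positions $\xi_a,\xi_b$. For every $\omega$, the vector $x_b^\omega-x_a^\omega$ is supported on a fixed set $J$ of at most six coordinates. Let $\gamma$ be its norm. Since $D_{ac}-D_{bc}=2\langle x_b^\omega-x_a^\omega,x_c^\omega\rangle$, the last term of (6) is at least $-2\gamma(Z'+Z'')$, where

$$
Z'=\sum_{j\in J}\Big(\sum_c|y_c|\,\mathbf 1[\xi_c\in\Sigma_j]+\frac{22}M\Big),\qquad Z''=\sum_{j\in J}Z_j(z).
$$

Here $\mathbb EZ'\lesssim1/M$. By (8), $Z''\le\sqrt\eta/2$ except with conditional probability $O(\ell^3/M)$. If this bound and (9) hold, then

$$
f(x^\omega)\ge\eta+\tfrac12\gamma^2-\gamma\sqrt\eta-2\gamma Z'\ge\tfrac14\gamma^2-2\gamma Z'.
$$

A violation therefore requires $0<\gamma<8Z'$. Let $\gamma_*$ be the least nonzero value of $\gamma$ over admissible $\omega$, with $\gamma_*=\infty$ if there is none. It depends only on $\xi_a,\xi_b$. By Markov's inequality, $8Z'>\gamma_*$ has conditional probability $O(1/(M\gamma_*))$.

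*Step 3: small distances are rare.* A nonzero $\gamma$ arises in one of three ways.

- Neither point lies in a window. Then $\gamma=\sqrt2$.
- Both lie in one window, $i\ge1$ steps apart. Then $\gamma\gtrsim i/L$.
- One is the $i$-th point of a window of length $2^k$ that does not contain the other. The coordinate $\mathbf e_{uv}$ then gives $\gamma\gtrsim\min\{i,2^k+1-i\}/2^k$.

Bound $1/\gamma_*$ by the sum of the reciprocals over these $O(\ell)$ alternatives. By the harmonic sum, each reciprocal has expectation $O(\ell/M)$ on the event that the pair is close. Thus $\mathbb E[\mathbf 1_{\text{close}}/\gamma_*]\lesssim\ell^2/M$. In total, this pair contributes $O((\ell^8+\ell^3+\ell^2)/M^2)$. ∎

**Proof of Theorem 4.2.** Fix a list $S$. For each dangerous $f\in S$, *mark* the positions of the endpoints of all its heavy pairs. With probability $1-o(1)$, uniformly in $S$, the following three statements hold.

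1. Inequality (7) holds for all $f\in S$. This follows from a union bound.
2. There are at most $\rho M$ marks. By Lemma A.5, their expected number is $O(m\ell^{24}/M^2)=O(\rho M/\ell)$.
3. No $f\in S$ has a close heavy pair $ab$ for which $f^{a\to b}$ is dangerous. Whether $f^{a\to b}$ is dangerous does not depend on $\xi_a$. So each heavy pair has probability $O(M^{-1}\cdot\ell^{16}M^{-2})$, and the total is $O(m\ell^{24}/M^3)=o(1)$.

On each edge, choose a longest dyadic run without marks, or an empty run if there is none. If the edge has $k_e$ marks, then $1/(\nu_e+1)\le(1+2k_e)/L$. This $\omega$ is admissible, and $\sum_e1/(\nu_e+1)\lesssim M/L$.

We claim that $x^\omega$ satisfies every $f\in S$. Only dangerous $f$ need checking. The endpoints of their heavy pairs lie outside the windows, so the two vectors of each heavy pair are equal or orthogonal. If they are orthogonal for every heavy pair, (7) gives $f(x^\omega)>0$. If $x_a^\omega=x_b^\omega$ for some heavy pair, that pair is close. Then (6) and statement 3 give $f(x^\omega)=f^{a\to b}(x^\omega)\ge0$.

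Lemma A.1 now gives $\mathrm{gap}(G,S)\gtrsim L\asymp n/(m^{1/3}\ell^{14})$. For each $S$, this holds with probability at least $0.9$ over the positions. Averaging over $S$ yields one graph that works with probability at least $0.9$ over $S$. ∎

### A.5 Analysis of the other relaxations

**Proof of Theorem 4.3.** Sum Lemma 4.1(1) over an expander flow. With $\mathrm{var}(x)=n/2$, (2) gives

$$
\tfrac14\beta^2\delta n\le Cs\,\mathrm{cost}(x)+C(n/s)^{3/2}\epsilon\,\delta n .
$$

Choose $s\asymp1+n\epsilon^{2/3}$ so that the last term is at most half of the left side. This proves the upper bound.

For the lower bound we may assume that $n\epsilon^{2/3}$ is large. Take the path graph on $0,\dots,n-1$ and an integer $1\le r\le n/10$. For $a=kr+j$ with $0\le j<r$, put $\theta=j\pi/(2r)$ and

$$
x_a=\sqrt{r/n}\,\Big(\sum_{i<k}\mathbf e_i+\sin^2\theta\;\mathbf e_k+\sin\theta\cos\theta\;\mathbf e'_k\Big),\qquad\tau_a=\frac rn(k+\sin^2\theta),
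$$

where the vectors $\mathbf e_i,\mathbf e'_i$ are orthonormal. If $a$ and $b$ have different $k$, then $D_{ab}=|\tau_a-\tau_b|$. Otherwise both quantities are at most $r/n$. So only an $O(r/n)$ fraction of the triples is violated, each by $O(r/n)$. Hence $\mathrm{viol}(x)\lesssim(r/n)^{3/2}$.

We also have $\mathrm{var}(x)\asymp n$, $\mathrm{cost}(x)\lesssim1/r$ and $\phi\ge4/n$. Rescale $x$ by a constant factor so that $\mathrm{var}(x)=n/2$. Taking $r$ to be a small multiple of $n\epsilon^{2/3}$ gives a feasible point and $\mathrm{gap}_\epsilon\gtrsim r$. ∎

**Proof of Theorem 4.4.**

*Lower bounds in (a) and (b).* Use Section A.3 with $|\Gamma|=n$ and a uniformly random bijection $V\to\Gamma$. We may assume that the value of $M$ chosen below is at most $n/4$, since otherwise the claims are trivial. Then $L\asymp n/M$.

A *conflict* on edge $e$ is a pair of vertices in its interior that belongs to a triple of $S$ whose third vertex is distinct from them and close to them. Let $k_e$ count these pairs. Then $\mathbb E\sum_ek_e\lesssim m/M^2$.

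If no window contains both vertices of a conflict, then $x^\omega$ satisfies $S$. To see this, take a triple of distinct vertices in $S$.

- If two of them share a window, the third is orthogonal to both. The three values of $D$ are $2$, $2$ and a number at most $2$.
- Otherwise, round each vertex independently to an end of its edge, with probabilities $\cos^2\theta$ and $\sin^2\theta$. On this triple, $D_{ab}$ is twice the probability that $a$ and $b$ are rounded to different points, which satisfies the triangle inequality.

For (a), take $M\asymp M_0+m^{1/3}$. With probability at least $0.9$, $\sum k_e\lesssim M$. Remove one vertex of each conflict and use a longest remaining run on each edge. This gives $1/(\nu_e+1)\le(k_e+1)/L$. Apply Lemma A.1 and average over $S$.

For (b), take $M\asymp M_0+\sqrt{m/n}$, and fix a bijection with $\sum k_e\lesssim m/M^2\lesssim ML$. By Turán's theorem, edge $e$ has a conflict-free set of at least $L_e^2/(L_e+2k_e)$ vertices. Reordering the vertices within an edge does not change the conflicts, so we can make this set the window. Then $\sum_e1/(\nu_e+1)\lesssim M/L$, and Lemma A.1 applies.

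*Upper bound in (b).* By the general bound $O(n\sqrt\ell)$, we may assume $m>\max\{60,n\}$. Take a Poisson sample of rate $p=m/(2n^3)$, and let $s=\lceil\sqrt{12\ell/p}\,\rceil$. Lemma 4.1(2) fails for a given path on $t$ vertices with probability at most $n^{-3t}$, and there are at most $n^t$ such paths. So some list of size at most $m$ forces $D_P\le Cs\,\mathrm{len}_P$ for all paths at once. Apply (2).

*Lower bound in (c).* We may assume $m\le n/100$. The middle third of the path contains a run of $\gtrsim n/m$ vertices that appear in no triple of $S$. Let $x$ be $0$ before the run, $1$ after it, and linear along it. Then $x$ satisfies $S$, with $\mathrm{cost}\lesssim m/n$ and $\mathrm{var}\gtrsim n$, while $\phi\ge4/n$.

*Upper bound in (c).* Fix an expander flow and an integer $k\ge1$. Random sampling gives a set $K$ of $O(n\ell/k)$ vertices that meets every run of $k$ consecutive vertices on every flow path. For $k=1$, take $K=V$. Let $J=\lceil\log_2n\rceil$. For each flow path that meets $K$, list its vertices in $K$ in order, and repeat the last one to obtain a sequence $v_0,\dots,v_{2^J}$. Define

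$$
F_j=\sum_Pw_P\sum_{0\le i<2^{J-j}}D_{v_{i2^j}\,v_{(i+1)2^j}} .
$$

Each term $D_{ac}$ of $F_{j+1}$ corresponds to two consecutive terms $D_{ab}+D_{bc}$ of $F_j$. Put $\zeta=J/(J+1)$. Attach to the triple $(a,b,c)$ the direct sum of these two positive semidefinite forms on $\mathbb R^K$, with weight $w_P\zeta^j$.

Apply (T4) with $\varepsilon=1/J$, and let $S$ consist of the $O(|K|\ell^2)$ triples that remain. Suppose $x$ satisfies $S$. Using the lower bound in (T4), then $S$, then the upper bound, we get

$$
\sum_{j<J}\zeta^jF_{j+1}\le\zeta^{-1}\sum_{j<J}\zeta^jF_j .
$$

This telescopes to $F_J\le\zeta^{-J}F_0\le3F_0$. Consecutive vertices of $K$ on a path are at most $k$ steps apart, so $F_0\le k\,\mathrm{cost}(x)$. The end segments, and the paths that miss $K$, also have at most $k$ steps. Hence $\sum_Pw_PD_P\lesssim k\,\mathrm{cost}(x)$, and (2) gives gap $O(k\sqrt\ell)$. Take $k=\lceil Cn\ell^3/m\rceil$ for the first claim and $k=1$ for the second. ∎
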